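\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\prox}[1]{\operatorname{prox}_{#1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\algoone}{\textbf{GD-RGA}\xspace}
\newcommand{\algotwo}{\textbf{PD-RGA}\xspace}

\title{A Short Proof of the Convergence of Proximal Algorithms\\ for Weakly-convex Min-max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

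\begin{document}
\maketitle

\begin{abstract}
We consider two single-loop algorithms for weakly convex--strongly concave min-max problems, one with a gradient step and one with a proximal step in the minimization variable. Tapia-Riera, Castera and Papadakis showed that both reach an $\varepsilon$-stationary point in $\mathcal{O}(\varepsilon^{-2})$ iterations. We give one short proof of both results. It rests on two properties of the square root of the inner optimality gap: it is Lipschitz in the minimization variable, and the ascent step contracts it. The proof uses only textbook convexity inequalities, requires no prior regularity result on the value function or on the inner maximizer, and covers strictly larger step-sizes.
\end{abstract}

\section{Introduction}

Single-loop min-max methods never solve the inner maximization, so their analysis has to show that the resulting error stays under control. We look for the most economical way to do this for the problem
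\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\varphi(x),\qquad \varphi(x):=\max_{y\in\R^n}\{\Phi(x,y)-h(y)\}.
\end{equation}
The \emph{coupling} $\Phi$ is smooth, weakly convex in $x$ and concave in $y$. The \emph{regularizer} $h$ is convex and may take the value $+\infty$, and the inner problem is strongly concave.

Given step-sizes $\eta_x,\eta_y>0$, the two algorithms of~\cite{TCP} first update $x$ by one of the rules
\begin{align}
x_{k+1}&=x_k-\eta_x\nabla_x\Phi(x_k,y_k) &&(\algoone),\label{eq:gd}\\
x_{k+1}&=\prox{\eta_x\Phi(\cdot,y_k)}(x_k) &&(\algotwo),\label{eq:pd}
\end{align}
and then take the same regularized gradient ascent step
\begin{equation}\label{eq:ascent}
y_{k+1}=\prox{\eta_yh}\bigl(y_k+\eta_y\nabla_y\Phi(x_{k+1},y_k)\bigr).
\end{equation}
Since $\varphi$ is differentiable (Lemma~\ref{lem:x}) but in general nonconvex, progress is measured by its gradient.

\begin{definition}[$\varepsilon$-stationary points]
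A point $x$ with $\norm{\nabla\varphi(x)}\le\varepsilon$ is called $\varepsilon$-stationary.
\end{definition}

The main results of Tapia-Riera, Castera and Papadakis~\cite[Thms.~3.2 and~4.1]{TCP} state that each algorithm finds such a point in $\mathcal{O}(\varepsilon^{-2})$ iterations, for explicit ranges of step-sizes.

\subsection{Main contributions}

We prove a single statement (Theorem~\ref{thm:main}) that contains both results, with all their step-sizes and initial points (Corollary~\ref{cor:source}). The only error that we track is the \emph{gap}
\begin{equation}\label{eq:gap}
\Delta(x,y):=\varphi(x)-\Phi(x,y)+h(y)\ \ge 0 .
\end{equation}
We show that $\sqrt{\Delta}$ is Lipschitz in $x$ (Lemma~\ref{lem:x}) and that the ascent step divides it by at least $1+\eta_y\mu$, where $\mu$ is the modulus of strong concavity (Lemma~\ref{lem:y}). Adding two inequalities then shows that $\varphi+(1+\eta_y\mu)\Delta$ decreases along the iterates.

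Most of the saving comes from Lemma~\ref{lem:x}. This one inequality bounds the change of $\varphi$, bounds the effect of the moving maximizer, proves that $\varphi$ is differentiable, and bounds the error in its gradient. It holds for any two points $x,x'$, so explicit and implicit steps are handled together.

\subsection{Related Work}

\textbf{Closely-related work on \algoone.} \ The analyses in~\cite{LJJ,BB,CT,TCP} follow the distance from $y_k$ to the inner maximizer $y^*(x_k)$. They rely on the Lipschitz continuity of $y^*$ and of $\nabla\varphi$. The proof in~\cite{TCP}, which was designed to simplify those of~\cite{LJJ,BB}, imports these two facts from~\cite{CT}. It then derives a recursion for the distance, separately for each source of strong concavity, unrolls it, and estimates a double sum. None of these steps is needed below.

Potentials of the form $\varphi+c\Delta$ are not new. Yang, Kiyavash and He~\cite{YKH} and Yang, Orvieto, Lucchi and He~\cite{YOLH} use them for $h\equiv0$ under Polyak--\L{}ojasiewicz conditions, and Li, Nagarajan, Pan and Zhang~\cite{LNPZ} use one for projected steps. These are the closest precedents of our argument. They concern explicit steps in $x$, rely on the smoothness of $\varphi$, and do not reach the step-sizes of~\cite{TCP}. Our addition is to work with $\sqrt\Delta$ through Lemma~\ref{lem:x}, which we have not seen used in this context.

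Three other ideas are borrowed. The proof of Lemma~\ref{lem:x} weighs quadratic growth against a Lipschitz perturbation, as is classical in sensitivity analysis~\cite[Sect.~4.4]{BS}. Measuring descent by $\norm{x_{k+1}-x_k}^2$ and recovering the gradient afterwards is the scheme of~\cite{BST,CT}. Lemma~\ref{lem:y} is a variant of known rates for the proximal gradient method: the exact rate for a strongly convex smooth part is in~\cite{THG}, and a subgradient at the new iterate is used in a similar way in~\cite{ZZ}. We prove both lemmas in full.

\medskip\noindent
\textbf{Related work for \algotwo.} \ For general couplings in this setting, the only proof we know is that of~\cite[Sect.~4]{TCP}. The implicit step shifts an index there, which leads to three further lemmas, a corollary and a second main computation. Related primal-dual methods of Chambolle--Pock type are analyzed for weakly convex problems in~\cite{SBMS,CP26}. In particular, \cite{CP26} uses a Lyapunov sequence to obtain enlarged step-sizes and the convergence of bounded iterates for semi-algebraic objectives. We do not compare step-sizes with these two works.

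\medskip\noindent
\textbf{Organization.} \ Section~\ref{sec:prelim} lists the assumptions and studies the gap as a function of $x$. Section~\ref{sec:conv} proves the theorem and discusses its step-size condition.

\section{Preliminary}\label{sec:prelim}

\begin{notation}
Norms are Euclidean, $\partial$ is the convex subdifferential, $\dom h=\{h<+\infty\}$, and $\prox{\eta g}(x)$ is the minimizer of $g+\frac1{2\eta}\norm{\cdot-x}^2$. A function $g$ is $\mu$-strongly convex when $g-\frac\mu2\norm{\cdot}^2$ is convex, and $\rho$-weakly convex when $g+\frac\rho2\norm{\cdot}^2$ is convex.
\end{notation}

\subsection{Tools for min-max optimization}

We use the following textbook facts; see, e.g., \cite[Ch.~5]{Beck}.
\begin{enumerate}[label=(\alph*)]
\item A proper, lower semicontinuous, $\mu$-strongly convex function $g$ has a unique minimizer. For $p\in\partial g(w)$ and all $v$,
\begin{equation}\label{eq:sc}
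g(v)\ge g(w)+\langle p,v-w\rangle+\frac\mu2\norm{v-w}^2 .
\end{equation}
Minimizing both sides over $v$ gives
\begin{equation}\label{eq:pl}
\norm{p}^2\ge2\mu\,\bigl(g(w)-\min g\bigr).
\end{equation}
\item A differentiable function $g$ satisfies
\begin{equation}\label{eq:descent}
g(x')-g(x)\le\langle\nabla g(z),x'-x\rangle+\frac\ell2\norm{x'-x}^2
\end{equation}
with $z=x$ if $\nabla g$ is $\ell$-Lipschitz, and with $z=x'$ if $g$ is $\ell$-weakly convex.
\item If $g$ is convex and $\nabla g$ is $\ell$-Lipschitz, then $\nabla g$ is cocoercive:
\begin{equation}\label{eq:coco}
\langle\nabla g(v)-\nabla g(w),v-w\rangle\ge\frac1\ell\norm{\nabla g(v)-\nabla g(w)}^2 .
\end{equation}
\end{enumerate}

\subsection{Ingredients for the convergence analysis}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The coupling $\Phi:\R^d\times\R^n\to\R$ is differentiable, and $h:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. There are positive constants $L_{xx},L_{xy},L_{yx},L_{yy},\rho,\mu$ such that:
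\begin{enumerate}[label=(\roman*)]
\item $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$, and $\nabla_y\Phi$ is $L_{yx}$-Lipschitz in $x$ and $L_{yy}$-Lipschitz in $y$;
\item for all $x$ and $y$, $\Phi(\cdot,y)$ is $\rho$-weakly convex, $\Phi(x,\cdot)$ is concave, and $h-\Phi(x,\cdot)$ is $\mu$-strongly convex;
\item $\inf\varphi>-\infty$.
\end{enumerate}
\end{assumption}

This is implied by Assumptions~1--3 of~\cite{TCP}, where one of $h$ and $-\Phi(x,\cdot)$ has to be $\mu$-strongly convex by itself. We set
\[
L:=\sqrt{L_{xy}L_{yx}},\qquad M:=\frac{L^2}{\mu},\qquad s:=\eta_y\mu .
\]
The function $\Delta(x,\cdot)$ in~\eqref{eq:gap} is $\mu$-strongly convex and finite on $\dom h$. It attains its minimum value $0$ at a unique point $y^*(x)$, so~\eqref{eq:sc} with $p=0$ gives
\begin{equation}\label{eq:growth}
\Delta(x,y)\ge\frac\mu2\norm{y-y^*(x)}^2 .
\end{equation}

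\begin{lemma}[The gap as a function of $x$]\label{lem:x}
For all $x,x'\in\R^d$ and $y\in\dom h$,
\begin{equation}\label{eq:lip}
\sqrt{\Delta(x',y)}\le\sqrt{\Delta(x,y)}+\sqrt{M/2}\,\norm{x'-x}.
\end{equation}
Consequently $\varphi$ is differentiable, and
\begin{equation}\label{eq:graderr}
\norm{\nabla\varphi(x)-\nabla_x\Phi(x,y)}^2\le2M\Delta(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\norm{x'-x}$, $v=y^*(x')$ and
\[
R=\Phi(x',v)-\Phi(x',y)-\Phi(x,v)+\Phi(x,y).
\]
The mean value inequality for $\Phi(x',\cdot)-\Phi(x,\cdot)$ gives $|R|\le L_{yx}r\norm{v-y}$. For $\Phi(\cdot,v)-\Phi(\cdot,y)$ it gives $|R|\le L_{xy}r\norm{v-y}$. Hence $|R|\le Lr\norm{v-y}$. Put $t=\norm{v-y^*(x)}$. Using $\Delta(x',v)=0$, and then~\eqref{eq:growth} at $v$ and at $y$, we get
\begin{align}
\Delta(x',y)&=\Delta(x,y)+R-\Delta(x,v)\notag\\
&\le\Delta(x,y)+Lr\norm{y-y^*(x)}+\Bigl(Lrt-\frac\mu2t^2\Bigr)\notag\\
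&\le\Delta(x,y)+r\sqrt{2M\Delta(x,y)}+\frac M2r^2 .\label{eq:square}
\end{align}
The last line is the square of the right-hand side of~\eqref{eq:lip}.

For $y=y^*(x)$, inequality~\eqref{eq:square} gives $0\le\varphi(x')-\Phi(x',y)+h(y)\le\frac M2r^2$, so $\varphi$ is differentiable at $x$. For any $y\in\dom h$, the function $\Delta(\cdot,y)$ therefore has gradient $\nabla\varphi(x)-\nabla_x\Phi(x,y)$ at $x$. By~\eqref{eq:square}, its derivative in every unit direction is at most $\sqrt{2M\Delta(x,y)}$, which is~\eqref{eq:graderr}.
\end{proof}

\section{Convergence analysis for GD-RGA and PD-RGA}\label{sec:conv}

The two algorithms enter the proof only through the notation
\[
(z_k,\ell):=(x_k,L_{xx})\ \text{ for \algoone},\qquad (z_k,\ell):=(x_{k+1},\rho)\ \text{ for \algotwo}.
\]
For \algotwo we always suppose $\eta_x\rho<1$, as in~\cite[Assumption~4]{TCP}, so that~\eqref{eq:pd} defines a unique point.

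\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run \algoone or \algotwo from an arbitrary point $(x_0,y_0)\in\R^d\times\R^n$ with
\begin{equation}\label{eq:steps}
0<\eta_y\le\frac1{L_{yy}}\qquad\text{and}\qquad0<\eta_x<\frac1\Lambda,\quad\text{where}\quad\Lambda:=\frac{\ell+M}2+\frac Ms .
\end{equation}
Then $C:=\sum_{k\ge0}\norm{\nabla\varphi(x_k)}^2$ is finite. In particular, for each $\varepsilon>0$ some index $k\le C\varepsilon^{-2}$ satisfies $\norm{\nabla\varphi(x_k)}<\varepsilon$.
\end{theorem}

\begin{notation}
We write $\Delta_k=\Delta(x_k,y_k)$ and $r_k=\norm{x_{k+1}-x_k}$. From now on $k\ge1$. Then $y_k\in\dom h$ by~\eqref{eq:ascent}, so $\Delta_k$ is finite even if $y_0\notin\dom h$.
\end{notation}

\subsection{Control of \texorpdfstring{$\Delta_k$}{the gap}}

\begin{lemma}[The ascent step contracts the gap]\label{lem:y}
Let $0<\eta_y\le1/L_{yy}$, $x\in\R^d$, $y\in\dom h$ and $y^+=\prox{\eta_yh}(y+\eta_y\nabla_y\Phi(x,y))$. Then
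\[
(1+s)^2\,\Delta(x,y^+)\le\Delta(x,y).
\]
\end{lemma}

\begin{proof}
Let $q=\nabla_y\Phi(x,y^+)-\nabla_y\Phi(x,y)$ and define $p$ by $y-y^+=\eta_y(p+q)$. The optimality condition for $y^+$ reads $p+\nabla_y\Phi(x,y^+)\in\partial h(y^+)$, so $p$ is a subgradient of $\Delta(x,\cdot)$ at $y^+$. Cocoercivity~\eqref{eq:coco} for $-\Phi(x,\cdot)$ gives $\langle q,y-y^+\rangle\ge\eta_y\norm{q}^2$, that is, $\langle p,q\rangle\ge0$. By~\eqref{eq:sc} and~\eqref{eq:pl},
\begin{align*}
\Delta(x,y)-\Delta(x,y^+)&\ge\eta_y\langle p,p+q\rangle+\frac{\mu\eta_y^2}2\norm{p+q}^2\\
&\ge\Bigl(\eta_y+\frac{\mu\eta_y^2}2\Bigr)\norm{p}^2\ge(2s+s^2)\,\Delta(x,y^+).\qedhere
\end{align*}
\end{proof}

Squaring~\eqref{eq:lip} and using $(a+b)^2\le(1+s)(a^2+b^2/s)$, we obtain
\begin{equation}\label{eq:half}
\Delta(x_{k+1},y_k)\le(1+s)\Bigl(\Delta_k+\frac M{2s}r_k^2\Bigr).
\end{equation}
Lemma~\ref{lem:y} at $(x_{k+1},y_k)$ turns this into
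\begin{equation}\label{eq:A}
(1+s)\Delta_{k+1}\le\Delta_k+\frac M{2s}r_k^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both algorithms satisfy $x_{k+1}-x_k=-\eta_x\nabla_x\Phi(z_k,y_k)$; for \algotwo this is the optimality condition of~\eqref{eq:pd}. So~\eqref{eq:descent} gives $\Phi(x_{k+1},y_k)-\Phi(x_k,y_k)\le-(\frac1{\eta_x}-\frac\ell2)r_k^2$. By the definition of the gap and~\eqref{eq:half},
\begin{align}
\varphi(x_{k+1})-\varphi(x_k)&=\Phi(x_{k+1},y_k)-\Phi(x_k,y_k)+\Delta(x_{k+1},y_k)-\Delta_k\notag\\
&\le s\Delta_k-\Bigl(\frac1{\eta_x}-\frac{\ell+M}2-\frac M{2s}\Bigr)r_k^2 .\label{eq:B}
\end{align}
Let $E_k:=\varphi(x_k)-\inf\varphi+(1+s)\Delta_k\ge0$. Adding~\eqref{eq:A} and~\eqref{eq:B} gives
\begin{equation}\label{eq:lyap}
E_{k+1}\le E_k-\Bigl(\frac1{\eta_x}-\Lambda\Bigr)r_k^2 .
\end{equation}
We sum~\eqref{eq:lyap}, and then~\eqref{eq:A}, over $1\le k<N$ and let $N\to\infty$:
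\begin{equation}\label{eq:sums}
\sum_{k\ge1}r_k^2\le\frac{\eta_xE_1}{1-\eta_x\Lambda},\qquad s\sum_{k\ge1}\Delta_k\le(1+s)\Delta_1+\frac M{2s}\sum_{k\ge1}r_k^2 .
\end{equation}
The right-hand side of~\eqref{eq:half} bounds $\Delta(z_k,y_k)$ for both choices of $z_k$. Hence~\eqref{eq:graderr} at $(z_k,y_k)$ yields
\begin{equation}\label{eq:final}
\norm{\nabla\varphi(z_k)}^2\le\frac{2r_k^2}{\eta_x^2}+4M(1+s)\Bigl(\Delta_k+\frac M{2s}r_k^2\Bigr).
\end{equation}
This is summable by~\eqref{eq:sums}, so $C<\infty$. At most $C\varepsilon^{-2}$ indices can have $\norm{\nabla\varphi(x_k)}\ge\varepsilon$, so one of $0,1,\dots,\lfloor C\varepsilon^{-2}\rfloor$ does not.
\end{proof}

\subsection{On the step-size}

We now check that~\eqref{eq:steps} contains the ranges of~\cite{TCP}, where $\kappa_y=L_{yy}/\mu$ and $L_\varphi=L_{xx}+M$.

\begin{corollary}[Theorems 3.2 and 4.1 of~\cite{TCP}]\label{cor:source}
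Under Assumption~\ref{ass}, let $0<\eta_y\le1/L_{yy}$ and
\begin{align*}
0<\eta_x&<\min\Bigl(\frac1{L_\varphi},\ \frac{\eta_yL_{yy}\mu}{2\sqrt2\,\kappa_yL_{xy}L_{yx}}\Bigr)&&\text{for \algoone},\\
0<\eta_x&<\min\Bigl(\frac1\rho,\ \frac{\eta_yL_{yy}\mu}{2L_{xy}L_{yx}(\sqrt2\,\kappa_y+\eta_yL_{yy})}\Bigr)&&\text{for \algotwo}.
\end{align*}
Then, from any initial point and for each $\varepsilon>0$, some $k=\mathcal{O}(\varepsilon^{-2})$ satisfies $\norm{\nabla\varphi(x_k)}<\varepsilon$.
\end{corollary}

\begin{proof}
Since $\eta_yL_{yy}=s\kappa_y$, the second entries of the minima equal $\frac{s}{2\sqrt2M}$ and $\frac{s}{2M(\sqrt2+s)}$. Thus, respectively,
\begin{align*}
\eta_x\Lambda&=\frac{\eta_xL_\varphi}2+\frac{\eta_xM}s<\frac12+\frac{\sqrt2}4,\\
\eta_x\Lambda&=\frac{\eta_x\rho}2+\frac{\eta_xM(2+s)}{2s}<\frac12+\frac{2+s}{4(\sqrt2+s)}\le\frac12+\frac{\sqrt2}4 .
\end{align*}
In both cases $\eta_x\Lambda<6/7$, and Theorem~\ref{thm:main} applies.
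\end{proof}

The proof of the results of~\cite{TCP} ends here. The rest of the section shows that its brevity does not come at the price of poor constants.

\begin{remark}[Explicit rate]
Let $D=\sum_{k\ge1}r_k^2$. Since $(1+s)M/(2s)\le\Lambda<1/\eta_x$ and $(1+s)\Delta_1\le E_1$, inserting~\eqref{eq:sums} into~\eqref{eq:final} gives
\[
\sum_{k\ge1}\norm{\nabla\varphi(z_k)}^2\le\frac{2D}{\eta_x^2}+8\Lambda(E_1+\Lambda D)\le\frac{10\,E_1}{\eta_x(1-\eta_x\Lambda)} .
\]
This is at most $70E_1/\eta_x$ on the whole range of Corollary~\ref{cor:source}.
\end{remark}

\paragraph{Joint Lipschitz hypothesis}
Suppose that $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi\ge\mu$. We may then take $\rho$ and the four block constants equal to $L_\Phi$. Table~\ref{tab:steps} compares the resulting conditions for $\eta_y=1/L_\Phi$. The gain over~\cite{TCP} tends to $2\sqrt2$ as $\kappa_y\to\infty$.

\begin{table}[ht]
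\centering
\caption{Ratio $\eta_y/\eta_x$ required by each analysis (smaller is better).}\label{tab:steps}
\medskip
\begin{tabular}{lcccc}
\toprule
 & \cite{YOLH} ($h\equiv0$) & \cite{BB} & \cite{TCP} & Theorem~\ref{thm:main}\\
\midrule
\algoone & $68\kappa_y^2$ & $3(\kappa_y+1)^2$ & $>2\sqrt2\,\kappa_y^2$ & $>\kappa_y^2+(\kappa_y+1)/2$\\
\algotwo & --- & --- & $>2\sqrt2\,\kappa_y^2+2\kappa_y$ & $>\kappa_y^2+(\kappa_y+1)/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A case where the threshold is exact}
For \algotwo with $\rho=M$, the bound $1/\Lambda=s/((1+s)M)$ cannot be increased. We use a quadratic example of the kind found in~\cite{LFDJ,MDLM}. Let $d=n=1$, $0<a<M$ and
\[
\Phi(x,y)=-\frac a2x^2+Lxy,\qquad h(y)=\frac\mu2y^2,\qquad\text{so that}\qquad\varphi(x)=\frac{M-a}2x^2 .
\]
Assumption~\ref{ass} holds with $L_{xx}=\rho=M$, $L_{xy}=L_{yx}=L$ and any $L_{yy}>0$. The iteration reads $x_{k+1}-x_k=\eta_x(ax_{k+1}-Ly_k)$ and $(1+s)y_{k+1}=y_k+\eta_yLx_{k+1}$. It is solved by $(x_k,y_k)=\lambda^k(1,y_0)$ when
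\[
y_0=\frac{\eta_yL\lambda}{(1+s)\lambda-1}\qquad\text{and}\qquad a=a(\lambda):=\frac{\lambda-1}{\eta_x\lambda}+\frac{sM}{(1+s)\lambda-1}.
\]
We have $a(1)=M$ and $a'(1)=1/\eta_x-\Lambda$. If $1/\Lambda<\eta_x<1/\rho$, then $0<a(\lambda)<M$ for $\lambda$ slightly larger than $1$. For this choice, $|\varphi'(x_k)|=(M-a)\lambda^k$ is positive and increases to infinity.

\section{Conclusions and perspectives}

The convergence of \algoone and \algotwo follows from a Lipschitz bound and a contraction bound on the square root of the inner gap. The update of $x$ is used only through the decrease of $\Phi(\cdot,y_k)$ and the identity $\norm{\nabla_x\Phi(z_k,y_k)}=r_k/\eta_x$, so the argument should adapt to other descent rules. We showed that the threshold in~\eqref{eq:steps} is exact for \algotwo when $\rho=M$. We have not determined the exact threshold in other regimes, in particular when $\ell$ is much smaller than $M$.

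\end{document}
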